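# Centralized Critics Learn Vanishing Policy Gradients in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized critics are the default in cooperative multi-agent reinforcement learning, yet the standard analysis finds nothing in their favor. Converged centralized and decentralized critics give the same expected gradient, and the centralized one gives more variance. We analyze critics fitted to a finite batch and find an exponential advantage for centralization. After a small random perturbation of an arbitrary finite-horizon Dec-POMDP, a tabular centralized TD critic estimates the policy gradient to *relative* error from polynomially many episodes, however small the gradient is. With the other parameters fixed, the bound is quadratic in the horizon up to logarithms, and this is optimal. Within the same model, every decentralized estimator can require exponentially many episodes. We extend the guarantee to policies that change during training, and give an $n$-agent game that a centralized critic solves in $O(n\log n)$ episodes while decentralized training needs $\Omega(2^n)$.

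## 1 Introduction

Centralized Training for Decentralized Execution is commonly implemented by training independent actors against one critic that sees the whole system [8, 16]. Lyu, Xiao, Daley and Amato [17] asked what this critic contributes. They showed that with converged value functions it leaves the expected gradient unchanged and can only increase its variance. For learned value functions they anticipated a bias-variance trade-off with no general winner.

In short, any benefit of centralization must come from how the critic is learned. This matters most when an action precedes its reward by many noisy steps. The gradient for that action is then exponentially small. Its direction may still lead to the optimal policy, and a greedy or normalized actor needs only the direction. But an additive error bound of order $N^{-1/2}$ says nothing about that direction until the number of episodes $N$ is exponential.

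First, we observe that with a Markov centralized input there is no trade-off. The learned centralized critic gives an unbiased gradient, with no more variance than the standard unbiased decentralized critics (Proposition 1).

Second, we prove our main result: **the batch size that a centralized critic needs does not depend on the size of the gradient** (Theorem 1). This holds for all but a small fraction of the environments in any small box of environments. We prove a matching lower bound, and an exponential lower bound for all decentralized estimators on the same environments (Theorem 2).

Finally, we turn to policy learning. A learned centralized critic reproduces greedy policy improvement exactly, with no assumption on action gaps (Theorem 3). With slightly randomized policies, it remains relatively accurate along any training run (Theorem 4). It can therefore produce cooperation that is out of reach for decentralized training, although the expected gradients are identical (Theorem 5).

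## 2 Related Work

The comparison in [17] was extended to state-based and history-state critics in [2, 18]. Kuba et al. [12] bound the excess variance of centralization, and McAlinden et al. [19] compare advantage estimators in ad hoc teams. These analyses hold the critic fixed. Lowe et al. [16] motivated centralized critics with an example of exponentially poor gradient signal, but did not prove that a learned critic recovers such a signal. Lambrechts et al. [14] give additive finite-time bounds in which a privileged critic avoids an aliasing term.

Access to the state during training allows polynomial sample complexity with specially designed algorithms [5, 15], whereas combination locks make general POMDPs exponentially hard [11]. The lower bound in Theorem 5 is such a lock. The point of that theorem is that on-policy gradients from an ordinary centralized critic open it.

The closest works compare TD with Monte Carlo evaluation. Grünewälder and Obermayer [9] show that batch TD is the Rao-Blackwellization of Monte Carlo in acyclic processes, and Proposition 1 adapts their argument to gradients. Cheikhi and Russo [6] show asymptotically that TD is especially good at value differences. Cheng and Weare [7] obtain relative accuracy, and an exponential gain, for rare-event prediction. Their bounds are asymptotic and concern values of nonnegative rewards. A gradient is a signed sum that becomes small by cancellation, so those bounds do not control its relative error.

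Laidlaw et al. [13] find that acting greedily on the values of the random policy nearly solves more than half of their stochastic benchmarks. Their sample bounds grow with the inverse action gap. In the tabular case, Theorem 3 replaces the gap by coverage and smoothing.

Our perturbation model follows smoothed analysis [20]. Lemma 2 is a relative anticoncentration bound in the spirit of Kane [10], proved with the fractional moments of Aizenman and Molchanov [1].

## 3 Background

### 3.1 Dec-POMDPs

There are $n$ agents, $T$ steps and a common reward. Agent $i$ keeps a finite memory $h_i$, such as the time and its last $k$ observations. It acts by any differentiable policy $\pi_i(a_i\mid h_i;\theta_i)$, and $\pi$ denotes the product policy.

The centralized critic has an *input* $x$ that is Markov and determines the time, every memory, and the last reward $R(x)$. The state together with these quantities always qualifies. The state can be omitted when the rest is already Markov. The inputs form layers $X_1=\{x_1\},X_2,\dots,X_{T+1}$, and the environment is the kernel $P(y\mid x,a)$. Each layer has at most $S$ inputs and $A$ joint actions. Discounting is absorbed into $R$.

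**Notation.** Let $K(y\mid x)=\sum_a\pi(a\mid x)P(y\mid x,a)$, and let $d(x)$ be the probability of visiting $x$. The value of arriving at $x$ is
$$U(x)=R(x)+\sum_yK(y\mid x)U(y),\qquad U=R\text{ on }X_{T+1}.\tag{1}$$
With the score $\psi(x,a)=\nabla_\theta\log\pi(a\mid x)$, the gradient of the expected return is
$$\nabla J=\sum_{x,a,y}d(x)\,\pi(a\mid x)\,\psi(x,a)\,P(y\mid x,a)\,U(y).\tag{2}$$

### 3.2 Multi-Agent Actor Critic Methods

Given $N$ independent on-policy episodes, indexed by $j$, each actor uses its block of
$$\hat g=\frac1N\sum_{t,j}\psi(x_t^j,a_t^j)\,(q_t^j-\bar q_t^j).\tag{3}$$
The signal $q$ comes from a critic fitted to the same batch. To define the baseline $\bar q_t^j$, partition each layer into *cells*. Average $q_t$ over the other episodes in the cell of $x_t^j$, using zero if there are none. One cell per layer gives a batch-mean baseline, and one cell per input gives an advantage baseline.

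We keep the names used in [17].

- **IACC** (centralized critic, estimate $\hat g_c$) solves (1) with the empirical transition frequencies $\hat K$. The solution $\hat U$ is the batch TD(0) fixed point, and $q_t^j=\hat U(x_{t+1}^j)$.
- **IAC** (decentralized critics, estimate $\hat g_d$) gives agent $i$ the average return-to-go of the episodes that share its memory and action. Batch TD on the agent's complete local history yields the same $\hat g_d$ (Appendix A.1).

## 4 Bias Analysis

### 4.1 Unbiasedness of Learned Critics

**Proposition 1.** *Suppose both methods use the same cells, and each agent can determine its cell from its memory. Let $\mathcal C$ be the table of counts of the triples $(x,a,y)$. For every environment, policy and batch size,*
$$\mathbb E[\hat g_d]=\nabla J,\qquad \hat g_c=\mathbb E[\hat g_d\mid\mathcal C].$$
*Hence $\hat g_c$ is unbiased and $\operatorname{Cov}(\hat g_c)\preceq\operatorname{Cov}(\hat g_d)$.*

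*Proof sketch:* Given the counts, all ways of splicing the observed transitions into episodes are equally likely. Centralized TD averages the return over these splicings. Full proofs of all results are in Appendix A.

This reverses the ordering for converged critics, where the decentralized gradient is the conditional expectation of the centralized one.

### 4.2 The Relay Game as an Intuitive Example

A bit starts at $1$ and passes through $n$ operators, one per step. Each operator has two actions, one of which is its unknown *key*. The key preserves the bit, and the other action replaces it with a fair coin. The only reward is the final bit. The operators observe nothing, while one further agent, the monitor, observes the bit and has no choice of action. The return is
$$J=\tfrac12+\tfrac12\prod_t\pi_t(\text{key}_t).$$

Under uniform policies with scores $\pm1$, the gradient of the first operator is $2^{-n-1}$. IAC estimates it with noise of order $N^{-1/2}$. Decentralized TD on a window of $k<n-1$ steps estimates it as exactly zero, because the action leaves the window before the reward arrives. Thus the equality of expected gradients in [17] can fail for TD on truncated histories.

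The centralized critic needs only the time and the latest joint observation. Its value difference after the first step is
$$\prod_{t=2}^n\big(\hat K_t(1\mid1)-\hat K_t(1\mid0)\big).$$
Each factor is close to $1/2$ and is easy to estimate, so the error shrinks together with the signal.

## 5 Accuracy Analysis

Exponentially small gradients arise whenever the dynamics mix and the reward is delayed. The noise of IAC does not shrink with them.

**Proposition 2.** *Suppose any two rows of $P$ in the same layer are within total variation distance $\kappa\in(0,1)$. Suppose the only reward is terminal, lies in $[0,1]$, and has variance at least $v$ given $(x_T,a_T)$. Use one cell per layer and $N\ge2$. For a parameter used only at step $t$, with true derivative $g$,*
$$\operatorname{Var}(\hat g_d)\ge 4v\,\kappa^{-2(T-t+1)}\,g^2/N.$$

For IACC, the product formula of Section 4.2 is special to two states. In general, (2) is a signed sum of exponentially many products. These can cancel arbitrarily closely, so relative accuracy cannot hold in every environment. We show that the exceptions are rare.

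### 5.1 Relative Accuracy of the Centralized Critic

Give each nonterminal input $x$ a set $Y(x)$ of admissible successors, common to all actions. From now on all agents use the same cells, and inputs in one cell have the same $Y(x)$. The advantage baseline always meets this condition.

Dropping one admissible entry from each row of $P$ leaves $D\le TS^2A$ free coordinates. A *$\sigma$-box* is an axis-parallel cube of side $\sigma$ in these coordinates that consists of valid kernels. Each such kernel is a Dec-POMDP with state $x$ in which agent $i$ observes $h_i(x)$. A policy has *coverage* $\mu$ if $d(x)\pi(a\mid x)\ge\mu$ whenever $\pi(a\mid x)>0$.

For $\sigma\le1/(2S)$, every kernel is within $O(S\sigma)$ entrywise of a $\sigma$-box in which all transitions between consecutive layers have probability at least $\sigma$. In that box coverage is automatic, with $\mu$ equal to $\sigma$ times the least positive joint action probability.

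**Theorem 1.** *Fix a $\sigma$-box, a policy with coverage $\mu$ throughout the box, a matrix $M$, and $\varepsilon,\delta\in(0,1)$. Draw $P$ uniformly from the box. There is an absolute constant $C$ such that, if*
$$N\ge C\,\frac{D^2}{(\mu\sigma\delta\varepsilon)^2}\,\log^3\frac{2TSA}{\delta},$$
*then with probability at least $1-\delta$ over $P$ and the batch,*
$$\|M(\hat g_c-\nabla J)\|_2\le\varepsilon\,\|M\nabla J\|_2.$$

The matrix $M$ can select the whole gradient, one agent's block, or a single coordinate. The batch size does not depend on the rewards, the number of policy parameters, or the magnitude of $M\nabla J$.

The proof rests on two lemmas. For a scalar function $\varphi(x,a)$ with $\sum_a\pi(a\mid x)\varphi(x,a)=0$, write $g_\varphi(P)$ for (2) and $\hat g_\varphi$ for the IACC estimate, with $\varphi$ in place of $\psi$. The function $g_\varphi$ is a polynomial that is affine in each free coordinate, since each of its terms uses at most one kernel entry per layer.

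**Lemma 1.** *Let the policy have coverage $\mu$, let $0<\eta\le1/4$, and let $N\ge3\ln(4TS^2A/\delta)/(\mu\eta^2)$. With probability at least $1-\delta$, every $\varphi$ has a real array $\tilde P$, supported on the sets $Y(x)$ and with unit row sums, such that*
$$\hat g_\varphi=g_\varphi(\tilde P),\qquad\|\tilde P-P\|_\infty\le10\eta/\sqrt\mu.$$

**Lemma 2.** *Let $p$ be a polynomial that is affine in each of $D$ variables, and let $\xi$ be uniform on an axis-parallel cube of side $\sigma$. For an absolute constant $c_0>0$, with probability at least $1-\delta$,*
$$|p(\xi+z)-p(\xi)|\le\varepsilon|p(\xi)|\quad\text{for all }\varepsilon\in(0,1]\text{ and }\|z\|_\infty\le\frac{c_0\,\varepsilon\delta\sigma}{D\ln(2D/\delta)}.$$

*Proof sketch:* Lemma 1 turns all sampling noise, including the noise from the teammates' actions and observations, into a small change of the environment. Lemma 2 shows that at most environments, a small change multiplies the gradient by a factor near one.

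### 5.2 Lower Bounds

In the *Line Game*, one agent chooses between two actions at step 1 and observes nothing. A bit then evolves without control, watched by a monitor, and the final bit is the reward. The next bit is $1$ with probability $\alpha_t$ or $\beta_t$, according to the current bit (at step 1, the action). Draw these $2T$ numbers uniformly from $[\frac{1-\sigma}2,\frac{1+\sigma}2]$, where $\sigma\le1/2$. The uniform policy with scores $\pm1$ has coverage $1/4$ and gradient $g=\frac12\prod_t(\alpha_t-\beta_t)$.

**Theorem 2.** *In the Line Game:*

*(a) Let $\varepsilon,\delta\le1/200$. Any estimator that sees complete episodes and attains relative error $\varepsilon$ with probability $1-\delta$ needs $N=\Omega\big(T^2/(\sigma\delta\varepsilon)^2\big)$.*

*(b) Any estimator that sees only the acting agent's actions and rewards finds the sign of $g$ with probability at most $\frac12+\sigma^T\sqrt N$.*

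*Proof sketch:* With probability of order $\delta$, some factor of $g$ has size about $\delta\sigma/T$, and that factor must itself be estimated to relative error $\varepsilon$. For (b), swapping the two actions flips $g$ and barely changes the local data.

On this family, IACC is therefore optimal in $T,\sigma,\delta$ and $\varepsilon$ up to logarithms. Every decentralized estimator is exponentially worse, whatever its bias, memory or architecture.

## 6 Policy Learning

Theorem 1 requires the policy to be independent of the perturbation, whereas a trained policy depends on it. We remove this restriction in two ways.

### 6.1 Greedy Improvement

A *sweep* starts from uniform tabular softmax policies and visits the steps in order, and the agents in order within each step. At stage $(t,i)$, agent $i$ commits, for each of its step-$t$ memories, to the action with the largest gradient coordinate. Ties are broken in a fixed order.

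The *exact sweep* uses $\nabla J$ and is a form of agent-by-agent rollout [3]. The *IACC sweep* uses $\hat g_c$ from a fresh on-policy batch at each stage.

**Theorem 3.** *Draw $P$ uniformly from a $\sigma$-box throughout which every policy that a sweep can visit has coverage $\mu$. With batches of size polynomial in $n,T,S,A,1/\mu,1/\sigma$ and $1/\delta$, the IACC sweep returns the same policy as the exact sweep with probability at least $1-\delta$.*

*Proof sketch:* Lemma 2 gives relative accuracy for all differences of successor values. For each decision we find a direction in the box that moves its margin and leaves every earlier decision unchanged. The margin is therefore unlikely to be much smaller than those differences.

By Theorem 2(b), no decentralized method has this guarantee.

### 6.2 Arbitrary Training Runs

To *dither* a policy $\pi^0$ by $\tau$, replace each $\pi_i^0(\cdot\mid h)$ with $(1-\tau)\pi_i^0(\cdot\mid h)+\tau\nu_{i,h}$. The $\nu_{i,h}$ are independent, and uniform among the distributions that give each action at least half of its uniform probability. Let $g_{i,t}$ be the gradient at the dithered policy with respect to agent $i$'s tabular logits at step $t$, and let $\hat g_{i,t}$ be its IACC estimate.

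**Theorem 4.** *Suppose every agent has at least two actions at each step, every layer after the first has $S\ge2$ inputs, and $Y(x)$ is the whole next layer. Draw $P$ uniformly from a $\sigma$-box whose entries are all at least $\sigma$. There is $C=C(S,A)$ such that, with probability at least $1-\delta$ over $P$, the following holds for **every** policy $\pi^0$ and all $\tau,\varepsilon,\delta'\in(0,1)$. If $N\ge(2T/(\sigma\tau\varepsilon\delta\delta'))^C$, then with probability at least $1-\delta'$ over the dither and the batch,*
$$\|\hat g_{i,t}-g_{i,t}\|_2\le\varepsilon\|g_{i,t}\|_2\quad\text{for all }i\text{ and }t.$$

*Proof sketch:* In most environments, the action sequences over any $S^2$ steps generate transition matrices that affinely span all stochastic matrices. Dithering then prevents severe cancellation at any step, wherever the learner has moved its policy.

The policy $\pi^0$ may depend on $P$ and on all earlier data. Taking $\delta'=\delta/L$ therefore covers every iteration of any dithered run of length $L$ with fresh batches, under any update rule.

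### 6.3 Cooperation in the Relay Game

Exponentially small gradients can decide the final return.

**Theorem 5.** *In the Relay Game, the IACC sweep attains the optimal return $1$ with probability at least $1-\delta$, using $O(n\log(2n/\delta))$ episodes in total. With uniformly random keys, any $N$-episode training procedure in which the operators receive nothing from the monitor has expected return at most $\frac12+(N+1)2^{-n-1}$.*

With converged critics, IAC would solve this game by the same sweep. The separation comes entirely from learning the critic.

## 7 Discussion

### 7.1 Value Function Learning

Centralization helps because it makes the critic's input Markov. Episodes that meet at an input can then share their continuations without bias, and errors in the shared future cancel from the comparison between actions. If the input records the entire trajectory, episodes never merge and Proposition 1 gives $\hat g_c=\hat g_d$. To benefit from a tiny gradient, the actor must also disregard its scale, as greedy and per-step normalized updates do.

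### 7.2 Scalability and Limitations

Our critics are tabular and fitted by batch TD. The sizes $S$ and $A$ can be exponential in the number of agents, and $S$ can be exponential in the memory length. Perturbations are independent across steps. The exponent in Theorem 4 depends on $S$ and $A$, and we do not know whether it can be made absolute. The lower bound in Theorem 5 uses the exact symmetry of the Relay Game, whereas Theorem 2 holds under perturbation.

## 8 Conclusion

Converged centralized and decentralized critics give the same expected gradient, but learning them can differ exponentially in cost. The error of a standard decentralized critic is on the scale of the noise in the return. In most environments, the error of a centralized critic is on the scale of the gradient itself. Extending this guarantee to function approximation remains open.

## A Proofs

### A.1 Propositions 1 and 2: Bias and Variance

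**Proposition 1.** Exchanging the order of summation in (3) gives
$$\hat g=\frac1N\sum_{t,j}w_t^jq_t^j,\tag{4}$$
where $w_t^j$ is the score of episode $j$ minus the mean score of the other episodes in its cell. An empty mean is zero. Given $\mathcal C$, agent $i$'s block of $w_t^j$ depends only on its memory and action.

Let $G_t^j$ be the return-to-go. Averaging it over episodes with equal weights does not change (4), so $\hat g_d=\frac1N\sum w_t^jG_t^j$. The same holds for TD on complete local histories. There the groups of episodes at step $t+1$ refine those at step $t$, and backward induction identifies the TD fixed point with the group average of $G_t$.

Thus $\hat g_d$ equals (3) with $q=G$. The baseline is then a function of $x_t^j$ and the other episodes, given which the score has mean zero. Hence $\mathbb E\hat g_d=\nabla J$.

The probability of a batch depends only on $\mathcal C$, so given $\mathcal C$ the batch is uniform among those with these counts. Such a batch is built layer by layer, by distributing the recorded pairs $(a,y)$ among the episodes at each $x$. The number of ways to do so does not depend on earlier choices. Given $\mathcal C$ and the past, an episode at $x$ therefore moves to $y$ with probability $\hat K(y\mid x)$, and
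$$\mathbb E[G_t^j\mid\mathcal C,x_t^j,a_t^j,x_{t+1}^j]=\hat U(x_{t+1}^j).$$
Since $\hat g_c$ is a function of $\mathcal C$, we get $\mathbb E[\hat g_d\mid\mathcal C]=\hat g_c$. The law of total covariance gives the ordering. ∎

**Proposition 2.** Let $F$ be the variance of the score and $\bar\psi$ its batch mean. Here $\hat g_d=\sum_j(\psi^j-\bar\psi)G^j/(N-1)$. Conditioning on everything before the last transition gives $\operatorname{Var}(\hat g_d)\ge vF/(N-1)$.

Each backward step contracts the range of the values by $\kappa$. So $\mathbb E[G\mid x_t,a_t]$ has range at most $\kappa^{T-t+1}$. Its covariance with the score is $g$, and Cauchy-Schwarz gives $g^2\le F\kappa^{2(T-t+1)}/4$. ∎

### A.2 Lemma 1: Sampling Noise as a Change of Environment

Let $f(x,a)=d(x)\pi(a\mid x)$ and $f(x,a,y)=f(x,a)P(y\mid x,a)$. Hats denote batch frequencies. Call a batch *$\eta$-good* if, for all $x,a,y$,
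$$|\hat f(x,a)-f(x,a)|\le\eta f(x,a),\qquad|\hat f(x,a,y)-f(x,a,y)|\le\eta f(x,a).$$
By Bernstein's inequality, each of these at most $2TS^2A$ conditions fails with probability at most $2e^{-N\mu\eta^2/3}$. Assume that they all hold. Then
$$|\hat K(y\mid x)-K(y\mid x)|\le2\eta/(1-\eta)\le3\eta.\tag{5}$$

Set $\varphi=0$ on actions of probability zero. For a cell $c$, with sums over $x\in c$ and $a$, define
$$L_c=\sum f(x,a)|\varphi(x,a)|,\qquad W_c(y)=\sum f(x,a,y)\varphi(x,a).$$
The cell contains $m\ge\frac34N\mu\ge1+1/\eta$ episodes. If a fraction $\hat p_c(y)$ of them move to $y$, put
$$\hat W_c(y)=\frac m{m-1}\Big(\sum\hat f(x,a,y)\varphi(x,a)-\hat p_c(y)\sum\hat f(x,a)\varphi(x,a)\Big).$$
Both $W_c$ and $\hat W_c$ sum to zero over $y$. By (2) and (4),
$$g_\varphi(P)=\sum_cW_c\cdot U,\qquad\hat g_\varphi=\sum_c\hat W_c\cdot\hat U.$$
The expression in parentheses is within $2\eta L_c$ of $W_c(y)$, because $\sum f(x,a)\varphi(x,a)=0$. Also $\|W_c\|_1\le L_c$ and $m/(m-1)\le1+\eta$. Hence
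$$|\hat W_c(y)-W_c(y)|\le4\eta L_c.\tag{6}$$

Next define
$$W_c'(y)=\sum\hat d(x)\pi(a\mid x)\varphi(x,a)P(y\mid x,a),\qquad F_c=\sum\hat d(x)\pi(a\mid x)\varphi(x,a)^2.$$
For $x\in c$ let
$$\tilde P(y\mid x,a)=P(y\mid x,a)+\hat K(y\mid x)-K(y\mid x)+\varphi(x,a)\frac{\hat W_c(y)-W_c'(y)}{F_c},$$
omitting the last term if $\varphi$ vanishes on $c$. The rows sum to one and are supported on the common successor set of $c$.

The last term averages to zero under $\pi$, so $\sum_a\pi\tilde P=\hat K$. The visit probabilities and values of $\tilde P$ are therefore $\hat d$ and $\hat U$. Since $\varphi$ has mean zero at each $x$,
$$\sum_{x\in c,\,a}\hat d(x)\pi(a\mid x)\varphi(x,a)\tilde P(y\mid x,a)=\hat W_c(y).$$
This proves $g_\varphi(\tilde P)=\hat g_\varphi$.

For the distance, put $F=\sum f(x,a)\varphi(x,a)^2$ over the cell. Then $L_c\le\sqrt F$, $|\varphi|\le\sqrt{F/\mu}$ and $F_c\ge\frac34F$. Also $|W_c'(y)-W_c(y)|\le\eta L_c$. By (6), the last term of $\tilde P$ is at most $7\eta/\sqrt\mu$ in absolute value. Adding (5) proves the lemma. ∎

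We record a consequence for later use. Suppose $|\varphi|\le1$ is supported on one step. Suppose that on the successor set of each cell meeting this support, $U$ has range at most $\omega$ and $\hat U-U$ has range at most $\varepsilon\omega$, with $\varepsilon\le1$. Since $\sum_cL_c\le1$, (6) gives, on an $\eta$-good batch,
$$|\hat g_\varphi-g_\varphi|\le\sum_c\big|(\hat W_c-W_c)\cdot\hat U\big|+\sum_c\big|W_c\cdot(\hat U-U)\big|\le(8S\eta+\varepsilon)\,\omega.\tag{7}$$

### A.3 Lemma 2: Relative Stability of Polynomials

Assume $p\not\equiv0$, since otherwise there is nothing to prove. For $0<s<1$ and any real $r$,
$$\mathbb E|\xi_j-r|^{-s}\le\chi:=\frac{(2/\sigma)^s}{1-s},$$
because the integral is largest when $r$ is the midpoint of the interval.

For a set $I$ of variables, let $\partial_I$ be the mixed partial derivative. We claim that $\mathbb E|\partial_Ip/p|^s\le\chi^{|I|}$. This is clear if $I$ is empty or $\partial_Ip\equiv0$. Otherwise choose $j\in I$ and let $p_1=\partial_jp$. Almost surely $p=p_1\cdot(\xi_j-r)$, where neither $p_1$ nor $r$ depends on $\xi_j$. Thus
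$$\frac{\partial_Ip}p=\frac{\partial_{I\setminus\{j\}}p_1}{p_1}\cdot\frac1{\xi_j-r}.$$
Integrating over $\xi_j$ first proves the claim by induction on $|I|$.

For $0<u<1/e$, take $s=1-1/\ln(1/u)$ and
$$Z=\sum_{I\ne\emptyset}(\sigma u/2)^{|I|}\,|\partial_Ip(\xi)/p(\xi)|.$$
Markov's inequality and subadditivity of the $s$-th power give
$$\Pr(Z>1)\le\mathbb EZ^s\le\big(1+e\,u\ln(1/u)\big)^D-1.$$
This is at most $\delta$ for $u=2c_0\delta/(D\ln(2D/\delta))$ with $c_0$ small enough. If $Z\le1$ and $\|z\|_\infty\le\varepsilon\sigma u/2$, the finite Taylor expansion gives $|p(\xi+z)-p(\xi)|\le\varepsilon|p(\xi)|$. ∎

### A.4 Theorem 1: Relative Accuracy

Fix a scalar $\varphi$. Apply Lemma 2 to $g_\varphi$ with failure probability $\delta/4$, and let $\rho$ be the resulting radius. Apply Lemma 1 with failure probability $\delta/4$ and $\eta=\rho\sqrt\mu/10$, for which the stated $N$ suffices. Lemma 2 covers all perturbations at once, so $\tilde P$ may depend on $P$. We obtain
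$$\Pr\big(|\hat g_\varphi-g_\varphi|>\varepsilon|g_\varphi|\big)\le\delta/2.$$

Let $\alpha=M(\hat g_c-\nabla J)$ and $\beta=\varepsilon M\nabla J$, and let $v$ be an independent standard Gaussian vector. Taking $\varphi=v^\top M\psi$ for each $v$ shows that $\Pr(|v^\top\alpha|>|v^\top\beta|)\le\delta/2$.

Now fix $\alpha,\beta$ with $\|\alpha\|_2>\|\beta\|_2$. The Gaussians $v^\top(\alpha-\beta)$ and $v^\top(\alpha+\beta)$ are positively correlated. With probability at least $1/2$ they have the same sign, and then $|v^\top\alpha|>|v^\top\beta|$. Hence $\Pr(\|\alpha\|_2>\|\beta\|_2)\le\delta$. ∎

### A.5 Theorem 2: Lower Bounds

Two Bernoulli laws whose means lie in $[1/4,3/4]$ and differ by $s$ have KL divergence at most $6s^2$. If two environments differ in one such draw per episode, Pinsker's inequality bounds the total variation distance between their batches by $s\sqrt{3N}$.

**(a)** Let $\lambda_t=\alpha_t-\beta_t$, $\Delta=20\delta\sigma/T$ and $s=5\varepsilon\Delta$. Define
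$$E_t=\{\beta_t\le\tfrac12,\ \lambda_t\in[\Delta,2\Delta],\ \lambda_u\notin[\Delta,3\Delta]\text{ for all }u\ne t\}.$$
These sets are disjoint, and $\Pr(E_t)\ge\frac\Delta{2\sigma}(1-2T\Delta/\sigma)\ge\frac\Delta{4\sigma}$. Translate $E_t$ by adding $s$ to $\alpha_t$. The translated sets lie in the box and are also pairwise disjoint.

The translation multiplies $g$, which is almost surely nonzero, by at least $1+2.5\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. No estimate is accurate for both an environment and its translate. If $N\le1/(12s^2)$, their two failure probabilities therefore sum to at least $1/2$. Integrating over all $E_t$ gives
$$2\Pr(\text{failure})\ge T\Delta/(8\sigma)=2.5\,\delta.$$
So success requires $N>1/(12s^2)$, which is the stated bound.

**(b)** Swapping $\alpha_1$ and $\beta_1$ preserves the distribution of environments and negates $g$. It changes the reward probability of each action by at most $\sigma^T$. The average success probability on a swapped pair is thus at most $\frac12+\frac12\sigma^T\sqrt{3N}$. ∎

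### A.6 Theorem 3: Exact Greedy Improvement

At stage $(t,i)$, the policy after step $t$ is uniform. The successor values $U$ are therefore those of the uniform policy. For a memory $h$ and actions $b\ne b'$, the difference between the two gradient coordinates is $g_\varphi$, where
$$\varphi(x,a)=\mathbf 1[h_i(x)=h]\,\big(\mathbf 1[a_i=b]-\mathbf 1[a_i=b']\big).$$
Let $\omega$ be the maximum of $|U(y)-U(y')|$ over $x$ with $h_i(x)=h$ and $y,y'\in Y(x)$.

**Margins.** Put $\kappa=\delta\mu\sigma/(12nTA^3S^3)$ and fix $(t,i,b,b',x,y,y')$, with $h=h_i(x)$. Let $E$ be the set of kernels in the box for which $(x,y,y')$ attains $\omega>0$ and the exact sweep has $|g_\varphi|\le\kappa\omega$. Consider the direction $v$ that adds $\varphi(x,a)(e_y-e_{y'})$ to each row $P(\cdot\mid x,a)$ of this one input.

For every choice of the other agents' actions, this change averages to zero over a uniform $a_i$. Agent $i$ is uniform at step $t$ up to and including the current stage. Moving along $v$ therefore preserves $d$, $U$, $\omega$ and the gradients used at all earlier stages. So it preserves all earlier decisions.

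Along $v$, the quantity $g_\varphi$ is affine, with slope
$$d(x)\sum_a\pi(a\mid x)\varphi(x,a)^2\,\big(U(y)-U(y')\big).$$
On a line that meets $E$, this slope has magnitude at least $\mu\omega$. Each line parallel to $v$ thus meets $E$ in length at most $2\kappa\|v\|_2/\mu$. The projection of the box orthogonal to $v$ has volume $\sigma^{D-1}\|v\|_1/\|v\|_2$, and $\|v\|_1\le2A$. Hence $\Pr(E)\le4A\kappa/(\mu\sigma)$.

There are at most $nTA^2S^3$ tuples. Except with probability $\delta/3$, every comparison of the exact sweep has either $\omega=0$ or $|g_\varphi|>\kappa\omega$.

**Estimates.** Apply Lemma 2 with $\varepsilon=\kappa/4$ to the at most $TS^2$ polynomials $U(y)-U(y')$ of the uniform policy, with total failure probability $\delta/3$. Let $\rho$ be the radius, and set $\eta=\min(\rho/3,\kappa/(32S))$. Choose a polynomial $N$ for which each batch is $\eta$-good except with probability $\delta/(3nT)$.

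At stage $(t,i)$, the difference $\hat U(y)-\hat U(y')$ is the same polynomial evaluated with $P+\hat K-K$ in place of $P$ after step $t$. By (5), it has relative error at most $\kappa/4$. If the sweeps have agreed so far, (7) gives $|\hat g_\varphi-g_\varphi|\le\kappa\omega/2$. The signs then agree when $\omega>0$, and both quantities vanish when $\omega=0$. Induction over the stages finishes the proof. ∎

### A.7 Theorem 4: Arbitrary Training Runs

**Conventions.** Here "bounded" means bounded in terms of $S$ and $A$; note that $n\le\log_2A$. Write $\alpha\gtrsim\beta$ if $\alpha\ge(\sigma\tau\delta\delta'/2T)^C\beta$ for a bounded $C$.

Let $\|z\|=\max z-\min z$, and use the induced seminorm for matrices with constant row sums. Stochastic matrices have seminorm at most one. Subscripts denote layers, and $K_{t:u}=K_t\cdots K_u$, with the empty product equal to the identity.

We use the inequality of Brudnyi and Ganzburg [4]. If $p$ has degree at most $k$, $\mathcal B\subset\mathbb R^m$ is a convex body, and $E\subset\mathcal B$ has positive measure, then
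$$\sup_{\mathcal B}|p|\le\big(4m\operatorname{vol}\mathcal B/\operatorname{vol}E\big)^k\sup_E|p|.$$
Take $\mathcal B$ to be the set of all kernels, or of all decentralized policies, on a bounded number of steps. The box fills a fraction at least $\sigma^m$ of the former. The dithered policies fill a fraction $(\tau/2)^m$ of the latter. Taking $E$ to be a sublevel set of $|p|$ gives the following.

**(R)** A polynomial of bounded degree in these variables is, in absolute value at the random point, $\gtrsim$ its largest absolute value on $\mathcal B$. The failure probability can be made $\delta/(C'T)$ for kernels and $\delta'/(C'T^3)$ for policies, for any bounded $C'$. For kernels, the loss does not involve $\tau$ or $\delta'$.

We apply (R) $O(T)$ times to the kernel and $O(T^3)$ times to the policy. We may thus assume that all applications succeed, at total costs $\delta$ and $\delta'/2$.

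**Step 1: properties of the environment.** Fix a joint action $a$ at each step, and for each $i$ a joint action $a^i$ that differs from it only for agent $i$. Let $\Delta_t^i=P_t(a^i)-P_t(a)$ and $\ell=S^2$. A *word* is a sequence of joint actions played regardless of memory. Its *product* is the product of its transition matrices. The following properties hold, and none refers to $\pi^0$.

(G1) *For $t\ge2$ and all $z$, $\|\Delta_t^iz\|\gtrsim\|z\|$.* Apply (R) to the determinant of $\Delta_t^i$ on vectors modulo constants. It equals one when $P_t(a^i)=I$ and $P_t(a)$ has equal rows.

(G2) *On any $\ell$ consecutive steps after the first, every stochastic matrix is an affine combination of word products with coefficients of magnitude $\lesssim1$.* Fix $S(S-1)+1\le\ell$ affinely independent stochastic matrices. Consider that many words, each playing $a^1$ at a different single step and $a$ elsewhere. If every $P_t(a)=I$, their products can be made equal to the fixed matrices. Apply (R) to the signed volume of the simplex they span, and use Cramer's rule.

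(G3) *For $t\le\ell+1$, let $w=P_1(a)\cdots P_{t-1}(a)\Delta_t^i$, $m=\min(t+\ell+1,T+1)$ and $r=\max_{t<j\le m}\|R_j\|$. Then*
$$\|w\|_1\gtrsim1,\qquad\Big|\sum_{j=t+1}^mwP_{t+1}(a)\cdots P_{j-1}(a)R_j\Big|\gtrsim r.$$
For the first bound, apply (R) to an entry of $w$. For the second, use deterministic kernels under which $a^i$ and $a$ lead along distinct paths through layer $j$, after which the paths merge. Merging one layer earlier changes the sum by the reward difference at layer $j$, which can be chosen to be $\|R_j\|$. The sum therefore has magnitude at least $r/2$ for some kernel, and (R) applies.

**Step 2: no severe cancellation.** We claim that for some $\Lambda\lesssim1$ and all $2\le t\le u\le v\le T$,
$$\|K_{t:u-1}\|\,\|K_{u+1:v}\|\le\Lambda\|K_{t:v}\|,\qquad\|K_{t:u-1}\|\,\|U_{u+1}\|\le\Lambda\|U_t\|.\tag{8}$$
Both follow from
$$\|z'+K_{t:u}z\|\gtrsim\|K_{t:u-1}\|\,\|z\|.\tag{9}$$
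For the first, take $z'=0$ and $z=K_{u+1:v}z_0$, where $\|z_0\|=1$ and $z_0$ attains the seminorm of $K_{u+1:v}$. For the second, take $z=U_{u+1}$ and $z'=\sum_{j=t}^uK_{t:j-1}R_j$. In both cases $z$ depends only on steps after $u$, and $z'$ only on steps before $u$.

Let $s=\max(t,u-\ell)$, and condition on the dither outside steps $s,\dots,u$. Differences of entries of $z'+K_{t:u}z$ are polynomials of bounded degree in the policy on these steps. Evaluate them at two words that agree except for playing $a^1$ and $a$ at step $u$. The resulting vectors differ by $K_{t:s-1}B\Delta_u^1z$, where $B$ is the common product on steps $s,\dots,u-1$.

- If $s=t$, then $\Delta_t^1\cdots\Delta_{u-1}^1$ is a signed sum of at most $2^\ell$ word products. By (G1), some word has $\|B\Delta_u^1z\|\gtrsim\|z\|$.
- If $s>t$, the maximum of $\|K_{t:s-1}B\Delta_u^1z\|$ over all stochastic $B$ is $\|K_{t:s-1}\|\|\Delta_u^1z\|$. By (G1) and (G2), some word attains $\gtrsim\|K_{t:s-1}\|\|z\|$.

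Since $\|K_{t:u-1}\|\le\|K_{t:s-1}\|$, in either case one of the polynomials has maximum magnitude $\gtrsim\|K_{t:u-1}\|\|z\|$. Now (R) proves (9).

**Step 3: accuracy of the critic.** On an $\eta$-good batch, $\|\hat K_u-K_u\|\le3S\eta$. Put $\varepsilon'=6ST\Lambda\eta$ and assume $\varepsilon'\le1$. We have the telescoping identities
$$\hat K_{t:v}-K_{t:v}=\sum_{u=t}^v\hat K_{t:u-1}(\hat K_u-K_u)K_{u+1:v},$$
$$\hat U_t-U_t=\sum_{u=t}^T\hat K_{t:u-1}(\hat K_u-K_u)U_{u+1}.$$
By (8) and induction on $v$, the first gives $\|\hat K_{t:v}\|\le2\|K_{t:v}\|$. The second then gives $\|\hat U_t-U_t\|\le\varepsilon'\|U_t\|$. By (7), every coordinate of $\hat g_{i,t}-g_{i,t}$ has magnitude at most $(8S\eta+\varepsilon')\|U_{t+1}\|$.

**Step 4: size of the gradient.** We show that $\|g_{i,t}\|_2\gtrsim\|U_{t+1}\|$. Let $\Gamma$ be the difference in return when agent $i$ at step $t$ always plays its component of $a^i$ rather than its component of $a$. The coordinate $(h,b)$ of $g_{i,t}$ is $\Pr(h)\pi_i(b\mid h)$ times the advantage of $b$ at $h$. Since $\pi_i(b\mid h)\ge\tau/(2A)$, we have $\|g_{i,t}\|_2\gtrsim|\Gamma|$.

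If $t>\ell+1$, condition on the dither outside steps $t-\ell,\dots,t$. At a word ending in $a$, the polynomial $\Gamma$ equals $d_{t-\ell}B\Delta_t^iU_{t+1}$. A suitable stochastic $B$ selects any entry of $\Delta_t^iU_{t+1}$. So (G1), (G2) and (R) give $|\Gamma|\gtrsim\|U_{t+1}\|$.

If $t\le\ell+1$, use the notation of (G3) and condition on the dither after step $m$. Let $z=U_{m+1}$, or $z=0$ if $m=T+1$. Let $\Gamma^*$ be the maximum of $|\Gamma|$ over policies on the remaining steps.

- The word that always plays $a$ gives $\Gamma^*+\|z\|\gtrsim r$, by (G3).
- If $m\le T$, take words that play $a$ through step $t$, and change the action at step $m$ from $a$ to $a^1$. This changes $\Gamma$ by $wB\Delta_m^1z$, where $B$ is the product on steps $t+1,\dots,t+\ell$. Its maximum over stochastic $B$ is $\frac12\|w\|_1\|\Delta_m^1z\|$. So (G1)–(G3) give $\Gamma^*\gtrsim\|z\|$.

Hence $\Gamma^*\gtrsim r+\|z\|$. Since $\|U_{t+1}\|\le(\ell+1)r+\|z\|$, (R) again gives $|\Gamma|\gtrsim\|U_{t+1}\|$.

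By Steps 3 and 4, some $\eta\gtrsim\varepsilon$ yields relative error $\varepsilon$. The dithered policy has coverage at least $\sigma(\tau/2)^n/A$. The stated $N$ therefore makes the batch $\eta$-good except with probability $\delta'/2$. ∎

### A.8 Theorem 5: The Relay Game

**Upper bound.** Only $n$ stages involve a choice. Suppose the operators before $t$ have committed to their keys, so the bit at step $t$ is $1$. After unreachable inputs are deleted, the policy has coverage $1/8$.

Let $\varphi$ be $+1$ on operator $t$'s key and $-1$ on its other action. All episodes lie in one cell $c$ at step $t$, and $W_c(1)=1/4$. The estimated difference between the two gradient coordinates is
$$\hat g_\varphi=\hat W_c(1)\prod_{u>t}\big(\hat K_u(1\mid1)-\hat K_u(1\mid0)\big).$$
Each factor in the product has true value $1/2$. On a batch that is $\frac1{20}$-good, (5) and (6) make every factor positive, so operator $t$ commits to its key. Batches of size $O(\log(2n/\delta))$ are all good with probability at least $1-\delta$.

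**Lower bound.** Unless all operators play their keys, the reward is a fresh fair coin. Run the training procedure on fair coins for $N$ episodes, and then run its output policy once. These $N+1$ action sequences are independent of the keys. One of them equals the key sequence with probability at most $(N+1)2^{-n}$.

The real run can be coupled to agree with this run until that happens. The output policy therefore plays all the keys with probability at most $(N+1)2^{-n}$. Its expected return is $\frac12$ plus half of that probability. ∎
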